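# A Short Proof of the Pseudoregret Bound for Representation-Guided Group Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the pseudoregret bound of Anonymous (2027) for multi-episode group decision-making with a learned low-rank probe. The difficulty in that theorem is that the probe and the participants' preferences are fitted to the same noisy feedback. We handle this dependence with one Gaussian mixture, concentrated near the true preference subspace, which controls the noise on all nearby subspaces at once. The ridge normal equations then bound the utility error of every plan, and the theorem follows by summation. The argument needs no alignment of bases, no perturbation of Gram matrices and no optimism. Under the original hypotheses it gives the original bound with two of the three remainder terms removed.

## 1 Introduction

A coordinator who repeatedly chooses plans for a group has to learn what each member wants while keeping the worst-served member satisfied. Anonymous (2027), henceforth *the source paper*, models this as a bilinear bandit: a shared probe maps encoder features to $r$ latent coordinates, and each participant's utility is approximately linear in those coordinates. Its main theorem bounds the pseudoregret of an LCB-minimax coordinator, assuming that the played features are well spread and that the probe refits contract.

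After each refit, the coordinator recomputes its preference estimates from all past feedback. The regressors of early rounds then depend on later noise, so martingale concentration does not apply to them. Concentration in the whole $k_h$-dimensional feature space is valid, but it costs $\sqrt{k_h}$ where the theorem claims $\sqrt r$. The source paper recovers $\sqrt r$ by rotating the true probe onto the estimated one, comparing their Gram matrices, and splitting the noise into two parts, each with its own concentration argument. We know of no other earlier proof.

Our starting point is that predictions depend on the probe only through its row space. The estimation error lies in that space, and hence in a narrow cone around the true row space. The cone is deterministic, and the noise on it behaves as it would in dimension $r$.

This paper contributes the following.

- *One concentration argument.* Lemma 1 bounds the noise in every direction, with a penalty for leaving the true subspace. Its statement does not involve the estimated probe.
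- *A direct regret analysis.* Lemma 2 turns one identity into a uniform bound on the utility error. The exploration bonus is then treated as a perturbation of the same size. Both lemmas are proved in full, and no result of the source paper is invoked.
- *A slightly stronger conclusion.* The remainder reduces to the burn-in cost, and the proof also covers the practical confidence radius and greedy selection.

## 2 Related Work

The method of mixtures goes back to Robbins & Siegmund (1970). Its multivariate form is surveyed by de la Peña et al. (2007) and underlies the confidence sets of Abbasi-Yadkori et al. (2011). The two-level matrix in Lemma 1, and the fact that it makes the log-determinant scale with the small dimension, come from the LowOFUL algorithm of Jun et al. (2019), which builds on Valko et al. (2014). In LowOFUL this matrix is the algorithm's regularizer, aligned with a subspace estimated in a separate stage. Here it appears only in the analysis, so it can be aligned with the unknown true subspace.

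Regression on a subspace learned from adaptive data has been studied by Agarwal et al. (2023), whose analysis passes through the ridge estimate in the true subspace. Dasarathy et al. (2026) avoid the dependence by freezing the representation within epochs. For a variant that reuses old data, they suggest a self-normalized argument over a neighborhood of the true subspace and leave it to future work. Lemma 1 is an argument of that kind. Our application relies on assumed excitation of the played design, so it does not settle their question.

Growth of the smallest design eigenvalue is a classical route to consistency of least squares (Lai & Wei, 1982). It is also known to make optimism unnecessary in bandits (Kannan et al., 2018; Bastani et al., 2021; Ben Yahmed et al., 2026). We apply that principle to the minimax objective. Testing the normal equations against the error is the standard basic-inequality argument for least squares. The treatment of subspace error as bounded misspecification and the final summation follow the source paper.

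## 3 Methods: The Coordinator and Its Guarantee

### 3.1 Setting

There are $N$ participants and $E$ episodes of $T$ rounds, numbered consecutively up to $n:=ET$. Episode $e$ offers a finite set $\mathcal X^{(e)}$ of plans, and we regard each plan as carrying its episode label. A plan $x$ has a feature vector $h(x)\in\mathbb R^{d_h}$ with $\|h(x)\|\le H$. Its utility $U_i(x)$ for participant $i$ satisfies

$$\big|U_i(x)-\phi_i^{\star\top}W^\star h(x)\big|\le\varepsilon. \tag{1}$$

Playing $x_s$ in round $s$ reveals $\tilde U_{i,s}=U_i(x_s)+\eta_{i,s}$ for every $i$. With $e(s)$ the episode of round $s$, the objective and the pseudoregret are

$$\Phi_e(x):=\max_i\Big[\max_{z\in\mathcal X^{(e)}}U_i(z)-U_i(x)\Big],\qquad R_n:=\sum_{s\le n}\big(\Phi_{e(s)}(x_s)-\Phi^\star_{e(s)}\big),$$

where $\Phi_e^\star:=\min_{\mathcal X^{(e)}}\Phi_e$. Let the columns of $P\in\mathbb R^{d_h\times k_h}$ be orthonormal leading eigenvectors of the encoder's population second-moment matrix $\Sigma_h$. Put $y(x):=P^\top h(x)$ and $y_s:=y(x_s)$.

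### 3.2 Coordinator

We analyze the source paper's exact-LCB coordinator $\mathcal A^{\mathrm T}$. After $t$ rounds it holds a probe $B_t\in\mathbb R^{r\times k_h}$ with $B_tB_t^\top=I_r$. Every $K$ rounds the probe is refitted by pooled ridge regression and row-orthonormalized. The preference estimates apply the current probe to all past data:

$$V_t:=\lambda I_r+\sigma^{-2}\sum_{s\le t}B_ty_sy_s^\top B_t^\top,\qquad \hat\phi_{i,t}:=V_t^{-1}\sigma^{-2}\sum_{s\le t}\tilde U_{i,s}B_ty_s. \tag{2}$$

Define the prediction $\hat U_{i,t}(x):=\hat\phi_{i,t}^\top B_ty(x)$ and the bonus $q_t(x):=\beta_t\|B_ty(x)\|_{V_t^{-1}}$. With $e=e(t+1)$, the next plan $x_{t+1}$ minimizes over $\mathcal X^{(e)}$ the score

$$\hat\Phi_t(x):=\max_i\Big[\max_{z\in\mathcal X^{(e)}}\big(\hat U_{i,t}(z)-q_t(z)\big)-\big(\hat U_{i,t}(x)+q_t(x)\big)\Big]. \tag{3}$$

The radius is

$$\begin{aligned}\beta_t:={}&\sqrt2\sqrt{r\log\Big(1+\frac{tH^2}{\lambda\sigma^2r}\Big)+2\log\frac{4N}{\delta}}+\sqrt\lambda S+\frac{(\varepsilon_{\rm eff}+SH\bar\theta_t)\sqrt t}{\sigma}\\&+2\sqrt2\,\bar\theta_tH\sqrt{\frac{k_h\log(8k_hNn/\delta)}{\gamma}}.\end{aligned} \tag{4}$$

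Appendix B.1 defines the remaining quantities: the preference bound $S$, the noise scale $\sigma$, the excitation constants $\gamma$ and $\gamma_\phi$, the effective misspecification $\varepsilon_{\rm eff}$, the probe-error envelope $\bar\theta_t$, and the basin-entry round $t_1$.

**Theorem 1.** *Assume (A1)–(A5) of Appendix B.1. Let $E,T\ge1$, $\lambda>0$ and $\delta\in(0,1)$, and set*

$$L:=1+r\log\Big(1+\frac{nH^2}{\lambda\sigma^2r}\Big)+2\log\frac{8k_hNn^2}{\delta}.$$

*With probability at least $1-\delta$, the coordinator $\mathcal A^{\mathrm T}$ satisfies*

$$\begin{aligned}R_n\le C\bigg[&\sigma H\sqrt{\frac{(L+\lambda S^2)\,n}{\gamma}}+SH^2\sigma\sqrt{\frac{rk_hn\log(d_h/\delta)}{N\gamma_\phi\gamma^2}}\\&+\varepsilon_{\rm eff}\,n\Big(\frac{H}{\sqrt\gamma}+\frac{SH^2}{\gamma\sqrt{\gamma_\phi}}\Big)+SH\,t_1\bigg],\end{aligned} \tag{5}$$

*where $C$ depends only on the absolute constants in (A4).*

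This contains Theorem 1 of the source paper. The first term is $\tilde O\big(\sigma H\sqrt{rn\log N/\gamma}\big)$ under that paper's convention: its proof has the same $\lambda S^2$ contribution and absorbs it when $\lambda S^2\le r\log(N/\delta)$. The next two terms are its other two main terms. The last is at most the burn-in part of its remainder $R_{\rm lo}$, and the other two parts of $R_{\rm lo}$ do not arise.

As in the original, excitation and contraction are hypotheses on the coordinator's trajectory. If (A3)(i) holds only on an event, the conclusion is that this event and the failure of (5) occur together with probability at most $\delta$.

The proof is in Appendix B.2. Table 1 compares it with the original.

**Table 1: Steps of the original proof and what replaces them.**

| Source paper | This paper |
|---|---|
| Projection inequality (its Lemma 1) | Cauchy–Schwarz |
| Optimal rotation and renormalization of the true probe (its Lemma 2) | Not needed |
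| Comparison of true and estimated Gram matrices (its Lemma 3(a)) | Not needed |
| Noise split, self-normalized bound and coordinatewise martingale bound (its Lemma 3(b)) | One Gaussian integral |
| Validity of the confidence bounds and optimism chain | Uniform approximation of $\Phi_e$ |
| Four radii and a probe-error term summed separately | One sequence $\Delta_t$ |

## 4 Conclusions

Once a learned subspace is within angle about $\sqrt\gamma/H$ of the truth, fitting it and the preferences to the same data costs only a constant factor in the noise bound. This fact and the assumed excitation make the coordinator's score uniformly accurate, which is all the pseudoregret bound requires. Deriving excitation and contraction from the coordinator's dynamics is a separate problem, which neither proof addresses.

## A Notation Glossary

| Symbol | Meaning | In the source paper |
|---|---|---|
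| $n$, $K$ | horizon, refit period | $ET$, $K_{\rm refit}$ |
| $h(x)$, $y_s$ | plan feature, projected played feature | $H^{(e)}(x)$, $\tilde H_s$ |
| $H$, $\sigma$, $\gamma$ | feature bound, noise scale, played excitation | $H_{\rm plan}$, $\sigma_{\rm obs}$, $\gamma_h^{\rm play}$ |
| $\beta_t$ | radius of $\mathcal A^{\mathrm T}$ | $\bar\beta_t^{\rm full}$ |
| $a(t)$ | probe-recovery rate | $\rho_\infty(Nt)+\rho_\varepsilon$ |

## B Theory: Assumptions and Proof of Theorem 1

### B.1 Formal Assumptions

Let $\mathcal L_\star:=\operatorname{row}(W^\star P)$ and $\mathcal L_t:=\operatorname{row}(B_t)$. For two subspaces of equal dimension, $\sin\Theta$ is the sine of their largest principal angle. Equivalently, it is the largest distance from a unit vector in either subspace to the other. The conditions below are those of the source paper, and all $c$'s are positive absolute constants.

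**(A1)** *Model and noise.* Equation (1) holds for fixed $W^\star\in\mathbb R^{r\times d_h}$ and $\phi_i^\star\in\mathbb R^r$ with $W^\star W^{\star\top}=I_r$ and $\|\phi_i^\star\|\le S$. The noise satisfies $\mathbb E[\exp(\alpha\eta_{i,s})\mid\mathcal F_{s-1}]\le\exp(\alpha^2\sigma^2/2)$ for all real $\alpha$. Here $\mathcal F_{s-1}$ contains everything determined before the feedback of round $s$, including $x_s$ and its features.

**(A2)** *Spectral gap.* We have $\lambda_{k_h}(\Sigma_h)>\lambda_{k_h+1}(\Sigma_h)$ and $\lambda_{k_h}(\Sigma_h)\ge\gamma_h>0$. We use only that $P$ is a fixed matrix with orthonormal columns.

**(A3)** *Excitation.*

- (i) $\sum_{s\le t}y_sy_s^\top\succeq\gamma tI_{k_h}$ for all $t\ge T_0$, with $\gamma>0$.
- (ii) $N^{-1}\sum_i\phi_i^\star\phi_i^{\star\top}\succeq\gamma_\phi I_r$, with $\gamma_\phi>0$.

**(A4)** *Warm start and contraction.* Let $K\ge T_0$ and

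$$a(t):=c_3\sigma\sqrt{\frac{rk_h\log(d_h/\delta)}{Nt\gamma_\phi\gamma}}+\frac{c_4\,\varepsilon_{\rm eff}}{\sqrt{\gamma_\phi\gamma}}.$$

The error $e_j$ after refit $j\ge1$ is the maximum of $\sin\Theta(\mathcal L_{jK},\mathcal L_\star)$ and a preference error that we do not use.

- (i) With probability at least $1-\delta/4$, the warm-start error satisfies $e_0\le\rho_0$.
- (ii) Outside an event of probability at most $\delta/4$, every refit satisfies $e_j\le\frac12e_{j-1}+c_5a(jK)$.

The constant $c_6$ is chosen so that this recursion gives $e_j\le2^{-j}\rho_0+c_6a(jK)$. For example, $c_6=4c_5$ works by induction, because

$$a(s)\le\sqrt2\,a(t)\quad\text{whenever }s\ge t/2. \tag{6}$$

The envelope is

$$\bar\theta_t:=\sqrt2\big(2^{-j}\rho_0+c_6a(jK)\big)+\varepsilon_h^2,\qquad j=\lfloor t/K\rfloor\ge1.$$

The basin-entry round $t_1$ is the first refit round $jK$ at which both $2^{-j}\rho_0\le a(jK)$ and $\bar\theta_{jK}\le\gamma/(8H^2)$. The source paper imposes further smallness conditions, one of which makes $t_1$ finite. We make no other use of them, and we allow arbitrary play through round $t_1$.

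**(A5)** *Alignment.* We have $\|W^\star(I-PP^\top)\|_{\rm op}\le\varepsilon_h$, with the source paper's standing convention $\varepsilon_h^2\le1/2$. In particular, $\dim\mathcal L_\star=r$. Set $\varepsilon_{\rm eff}:=\varepsilon+c_{\rm align}SH\varepsilon_h$, where $c_{\rm align}\ge1$.

### B.2 Detailed Proofs

**Notation.** Write $\|u\|_M^2:=u^\top Mu$. Let $\Pi$ be the orthogonal projector onto $\mathcal L_\star^\perp$ in $\mathbb R^{k_h}$, and put

$$G_t:=\sigma^{-2}\sum_{s\le t}y_sy_s^\top,\qquad M_t:=\lambda I+G_t,\qquad \xi_{i,t}:=\sigma^{-2}\sum_{s\le t}\eta_{i,s}y_s,\qquad \mu_t:=\frac{tH^2}{\sigma^2}.$$

Note that $\operatorname{tr}G_t\le\mu_t$.

**Lemma 1** (Noise near a fixed subspace). *Under (A1), with probability at least $1-\delta/2$, for all $i\le N$, $t\le n$ and $u\in\mathbb R^{k_h}$,*

$$(u^\top\xi_{i,t})^2\le L\big(\|u\|_{M_t}^2+\mu_t\|\Pi u\|^2\big).$$

*Proof.* Fix $i$ and $t$ and drop them from the subscripts. For each fixed $u$, successive conditioning in (A1) gives $\mathbb E\exp(u^\top\xi-\frac12u^\top Gu)\le1$. The matrix $\Lambda:=\lambda I+\mu\Pi$ is deterministic. Averaging over $u\sim\mathcal N(0,\Lambda^{-1})$ and completing the square gives

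$$\mathbb E\exp\Big(\tfrac12\|\xi\|^2_{(\Lambda+G)^{-1}}-\tfrac12\log\frac{\det(\Lambda+G)}{\det\Lambda}\Big)\le1.$$

Choose an orthonormal basis whose first $r$ vectors span $\mathcal L_\star$, so that $\Lambda$ is diagonal. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). With concavity of the logarithm and $\operatorname{tr}G\le\mu$, this yields

$$\log\frac{\det(\Lambda+G)}{\det\Lambda}\le\sum_{j\le r}\log\Big(1+\frac{G_{jj}}\lambda\Big)+\sum_{j>r}\frac{G_{jj}}{\mu}\le r\log\Big(1+\frac{\mu}{\lambda r}\Big)+1.$$

By Markov's inequality, $\|\xi\|^2_{(\Lambda+G)^{-1}}\le L$ except with probability $\delta/(4Nt^2)$. These probabilities sum over $i$ and $t$ to less than $\delta/2$. Since $\Lambda+G=M+\mu\Pi$, Cauchy–Schwarz gives the claim for all $u$ at once. □

**The good event.** From now on, suppose that (A3), both events of (A4) and the event of Lemma 1 hold. The last three fail with total probability at most $\delta$, and the rest of the proof is deterministic. Taking traces in (A3) gives

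$$k_h\gamma\le H^2,\qquad \gamma_\phi\le S^2. \tag{7}$$

The probe is constant between refits and $\bar\theta_t$ is nonincreasing. So for $t_1\le t\le n$,

$$M_t\succeq\frac{\gamma t}{\sigma^2}I,\qquad \sin\Theta(\mathcal L_t,\mathcal L_\star)\le\bar\theta_t\le\frac{\gamma}{8H^2}. \tag{8}$$

Define

$$b_t:=\varepsilon_{\rm eff}+SH\bar\theta_t,\qquad A_t:=2\sqrt L+\sqrt\lambda S+\frac{b_t\sqrt t}\sigma,\qquad \Delta_t:=\frac{\sigma H}{\sqrt{\gamma t}}A_t.$$

By (7), $b_t\le\Delta_t$.

**Lemma 2** (Uniform accuracy). *For $t_1\le t\le n$, every participant $i$ and every plan $x$, we have $|\hat U_{i,t}(x)-U_i(x)|\le2\Delta_t$.*

*Proof.* The vector $w:=(W^\star P)^\top\phi_i^\star$ lies in $\mathcal L_\star$ and has norm at most $S$. Let $v$ be its orthogonal projection onto $\mathcal L_t$. Then $\|v\|\le S$, and $\|w-v\|\le S\bar\theta_t$ by (8). By (1) and (A5), the residual $g(x):=U_i(x)-v^\top y(x)$ satisfies

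$$|g(x)|\le\varepsilon+SH\varepsilon_h+SH\bar\theta_t\le b_t.$$

Put $u:=B_t^\top\hat\phi_{i,t}-v\in\mathcal L_t$, so that $\hat U_{i,t}(x)-U_i(x)=u^\top y(x)-g(x)$.

Since $V_t=B_tM_tB_t^\top$ and $\tilde U_{i,s}=v^\top y_s+g(x_s)+\eta_{i,s}$, equation (2) reads

$$B_tM_tu=B_t\Big(\xi_{i,t}-\lambda v+\sigma^{-2}\sum_{s\le t}g(x_s)y_s\Big).$$

As $u^\top$ is a linear combination of the rows of $B_t$, it follows that

$$\|u\|_{M_t}^2=u^\top\xi_{i,t}-\lambda u^\top v+\sigma^{-2}\sum_{s\le t}g(x_s)\,u^\top y_s. \tag{9}$$

By (7) and (8), $\|\Pi u\|\le\bar\theta_t\|u\|$ and $H^2\bar\theta_t^2\le\gamma$. Therefore

$$\mu_t\|\Pi u\|^2\le\frac{\gamma t}{\sigma^2}\|u\|^2\le\|u\|_{M_t}^2,$$

and Lemma 1 bounds the first term on the right of (9) by $\sqrt{2L}\,\|u\|_{M_t}$. Cauchy–Schwarz bounds the second by $\sqrt\lambda S\|u\|_{M_t}$ and the third by $(b_t\sqrt t/\sigma)\|u\|_{M_t}$. Hence $\|u\|_{M_t}\le A_t$, and (8) gives $|u^\top y(x)|\le H\|u\|\le\Delta_t$. Adding $|g(x)|\le\Delta_t$ finishes the proof. □

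**Proof of Theorem 1.**

*One round.* Let $t_1\le t<n$. By (7) and (8), $\bar\theta_tH\sqrt{k_h/\gamma}\le\bar\theta_tH^2/\gamma\le1/8$. The last summand of (4) is thus at most $\sqrt{L/8}$, and the first is at most $\sqrt{2L}$. Together they are at most $2\sqrt L$, so $\beta_t\le A_t$. Since $V_t=B_tM_tB_t^\top\succeq(\gamma t/\sigma^2)I_r$, every bonus satisfies $0\le q_t(x)\le\Delta_t$.

By Lemma 2, both $\hat U_{i,t}+q_t$ and $\hat U_{i,t}-q_t$ are uniformly within $3\Delta_t$ of $U_i$. Taking maxima preserves uniform error bounds, so $|\hat\Phi_t-\Phi_e|\le6\Delta_t$ on $\mathcal X^{(e)}$, where $e=e(t+1)$. As $x_{t+1}$ minimizes $\hat\Phi_t$,

$$\Phi_e(x_{t+1})-\Phi_e^\star\le12\Delta_t. \tag{10}$$

*Envelope.* The inequality $2^{-j}\rho_0\le a(jK)$ holds at $jK=t_1$ and persists for larger $j$: the left side halves at each step, while by (6) the right side shrinks by a factor of at most $\sqrt2$. Also, (7) gives $\varepsilon_h^2\le\varepsilon_h\le\varepsilon_{\rm eff}/(SH)\le a(t)/c_4$. Using (6) with $s=K\lfloor t/K\rfloor$, we obtain

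$$\bar\theta_t\le c\,a(t)\quad\text{for }t\ge t_1,\qquad c:=2+2c_6+1/c_4. \tag{11}$$

*Burn-in.* By (1), $|U_i|\le SH+\varepsilon$. The first $\min(t_1,n)$ rounds therefore cost at most $2SHt_1+2\varepsilon n$.

*Combining.* Sum (10), using (11) and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, which also gives $\sum_{t\le n}a(t)\le2n\,a(n)$:

$$R_n\le2SHt_1+2\varepsilon n+\frac{12H}{\sqrt\gamma}\Big[2\sigma\big(2\sqrt L+\sqrt\lambda S\big)\sqrt n+\varepsilon_{\rm eff}\,n+2c\,SH\,n\,a(n)\Big].$$

Substituting the definition of $a(n)$ and using $\varepsilon\le\varepsilon_{\rm eff}H/\sqrt\gamma$ gives (5). □

**Remark (other radii).** The radius entered only through $0\le\beta_t\le A_t$. Any radius in $[0,\kappa A_t]$ gives (10) with $8+4\kappa$ in place of $12$, provided (A3) and (A4) hold along the resulting trajectory. This covers:

- greedy selection, where the radius is zero;
- indexing (4) by the upcoming round instead of the number of observations, since $\beta_{t+1}\le A_{t+1}\le\sqrt2A_t$;
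- the source paper's practical radius $\sqrt{2\log(Nt+1)+r\log(1+t)}$, after adding $r\log(1+n)$ to $L$.
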